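# Sharp Bounds for Safe Conic Approximations in Robust Correlation Stress Testing of an Equally Weighted Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Ma and Pong cast robust correlation stress testing as a robust least square semidefinite program by linearizing a worst-case variance constraint. We study how much of the resulting conservatism other models can avoid. A model may keep the semidefinite constraint on the correlation matrix and add $N$ constraints, each a second-order cone constraint of any dimension or a linear matrix inequality of order at most $d$. It must be safe, and its *margin* is the excess variance that guarantees acceptance. Our lower bounds concern an equally weighted portfolio of an even number $n$ of unit-volatility stocks, all tradable within radius $\epsilon$, with a fixed variance threshold in $(0,1)$.

We show that the linearization is optimal up to a factor $1-o(1)$ among models without auxiliary variables whenever $(d+\log N)(n\epsilon^2+1/n)\to0$. In particular, for $\epsilon\le1/n$, halving its margin without auxiliary variables takes $e^{\Theta(n)}$ second-order cone constraints. In contrast, with $n$ auxiliary variables, one second-order cone constraint and $O(n^4)$ linear inequalities suffice. Finally, with any number of auxiliary variables and for every $\epsilon>0$, the best margin has order $\min\{1,n\epsilon^2/(d+\log N)\}$, provided that $N\ge n^5$ and $d+\log N$ is at most a small multiple of $n$.

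## 1 Introduction

When the exact robust counterpart of a constraint is expensive, it is common to replace it by a cheaper condition that implies it; see [5]. Such a safe approximation rejects some feasible points, and one would like to know whether a better design could reject fewer.

In this paper, we study this question for the robust correlation stress test of Li, Ma and Pong [16, Section 6.1]. Consider $n$ stocks with diagonal volatility matrix $D$, portfolio weights $w$ and historical correlation matrix $C$. Suppose that $k\ge2$ holdings may change, and let the columns of $\tilde Q\in\mathbb R^{n\times(k-1)}$ be an orthonormal basis of the zero-sum trades in these holdings. For a stressed correlation matrix $X$ and a radius $\epsilon>0$, put

$$a=w^TDXDw,\qquad b=\epsilon\tilde Q^TDXDw,\qquad M=\epsilon^2\tilde Q^TDXD\tilde Q .$$

Every portfolio $w+\epsilon\tilde Qv$ with $\|v\|\le1$ is required to have variance at least $\tau:=w^TDCDw$, that is,

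$$V(X):=\min_{\|v\|\le1}\{a+2b^Tv+v^TMv\}\ \ge\ \tau. \tag{1.1}$$

By the S-lemma, (1.1) can be written as a linear matrix inequality (LMI) of order $k$ with one auxiliary variable. To avoid this second large semidefinite constraint, the authors of [16] drop the quadratic term and impose

$$a-2\|b\|\ge\tau. \tag{1.2}$$

The stress test then belongs to their problem class (RSDP). By [16, Proposition 3.1], this class allows arbitrary second-order cone constraints on $X$, and it has no auxiliary variables. They leave the study of the exact model for future research.

We determine what can be achieved between (1.2) and (1.1). A model has margin $\delta$ if it accepts every correlation matrix with $V(X)\ge\tau+\delta$ and none with $V(X)<\tau$. Suppose that it uses $N$ second-order cone constraints or LMIs of order at most $d$, and write $K=d+\log N$. Our lower bounds are proved for the following data.

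**(E)** $n$ is even, $k=n$, $D=I$, $w=e/n$, and $\tau\in(0,1)$ is fixed.

Under **(E)**, the linearization (1.2) has margin $(1-\tau)n\epsilon^2$. We prove three results.

1. Under **(E)**, every model without auxiliary variables has margin at least $(1-\tau)n\epsilon^2\big(1-O(\sqrt{K(n\epsilon^2+1/n)})\big)$ (Theorem 3.1). Thus, if $n\epsilon^2\log n\to0$ as $n\to\infty$, no formulation in (RSDP) with polynomially many constraints improves even the leading constant.
2. For arbitrary data, $k$ auxiliary variables reduce the general bound on the margin by any prescribed constant factor at polynomial cost (Theorem 4.1).
3. Under **(E)**, if $N\ge n^5$ and $K/n$ is small, the best margin with unlimited auxiliary variables has order $\min\{1,n\epsilon^2/K\}$ (Corollary 5.1).

The closest earlier lower bounds concern approximations of the semidefinite cone itself. Fawzi [10] proved that a constant-factor polyhedral approximation needs $e^{\Omega(\sqrt n)}$ inequalities, even with auxiliary variables. Song and Parrilo [17] obtained $\log N=\Omega(\min\{\sqrt{n/R},\,n/(Rd)\})$ for factor $R$ and blocks of order $d$. These results do not apply here, because our models receive the constraint $X\succeq0$ free of charge and may use second-order cones of unrestricted dimension. They also involve $\log^2N+d\log N$ where we obtain $d+\log N$. Recent exponential bounds on the total size of semidefinite relaxations, such as [14], do not apply either, since (1.1) has a small exact representation. Borrowed techniques are credited where they are used.

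Section 2 contains definitions and standard facts. Section 3 treats models without auxiliary variables. Section 4 gives our construction, and Section 5 the matching lower bound. Section 6 lists open questions, and the appendix proves a correlation inequality.

## 2 Notations and preliminaries

We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\mathcal E_n$ for the set of $n\times n$ correlation matrices. For a matrix $W$, $\mathrm{Diag}(W)$ is its diagonal part. Under **(E)**, the constants $c_i$ and those implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\tau$.

For an integer $d\ge1$, a cone is *$d$-admissible* if it is $\mathcal S^\nu_+$ with $\nu\le d$, or a second-order cone $\{(y_0,\bar y):y_0\ge\|\bar y\|\}$ of any dimension.

**Definition 2.1.** An *$(N,d)$-model* is a set

$$\mathcal M=\{X\in\mathcal E_n:\ \exists\,\xi\ \text{ with }\ L_j(X,\xi)\in\mathcal K_j,\ j=1,\dots,N\},$$

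where the $L_j$ are affine and the $\mathcal K_j$ are $d$-admissible. It is *direct* if there is no auxiliary vector $\xi$. It *has margin* $\delta\ge0$ if

$$\{X\in\mathcal E_n:V(X)\ge\tau+\delta\}\subseteq\mathcal M\subseteq\{X\in\mathcal E_n:V(X)\ge\tau\}.$$

Like (1.2), a model may depend on all the data in (1.1), but not on the objective or the prescribed entries of a particular stress test.

Let $\Delta=\epsilon^2\sum_iD_{ii}^2$, with the sum over the tradable stocks. On $\mathcal E_n$ we have $M\succeq0$, $\operatorname{tr}M\le\Delta$ and

$$a-2\|b\|\le V(X)\le a-2\|b\|+\operatorname{tr}M .$$

Hence (1.2) has margin $\Delta$. Under **(E)**, $\operatorname{tr}M=n\epsilon^2(1-a)$ and $a\ge V(X)$, so (1.2) has margin $(1-\tau)n\epsilon^2$.

Admissible cones are symmetric cones [9]. Each nonzero face is again admissible and is self-dual in its span. An automorphism moves any interior point to the unit element, which is $I$ or $(1,0)$. We record two standard lemmas. The first underlies the factorization theorems of [12, 19].

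**Lemma 2.1.** *Let $L_j$ be affine maps and $\mathcal K_j$ admissible cones.*

(i) *Suppose that $L_j$ maps a convex set $\Omega$ into $\mathcal K_j$, and let $z_0\in\operatorname{ri}\Omega$. Let $\mathcal K_j'$ be the smallest face containing $L_j(z_0)$. Then $L_j(\operatorname{aff}\Omega)\subseteq\operatorname{span}\mathcal K_j'$, and on $\operatorname{aff}\Omega$ the conditions $L_j\in\mathcal K_j$ and $L_j\in\mathcal K_j'$ agree.*

(ii) *Let $\Omega\ne\emptyset$ be defined in an affine space by finitely many conditions $L_j\in\mathcal K_j$. Every affine function that is nonnegative on $\Omega$ equals $\beta+\sum_j\langle B_j,L_j\rangle$ on $\Omega$, for some $\beta\ge0$ and $B_j\in\mathcal K_j$.*

*Proof.* Every segment from a point of $\Omega$ to $z_0$ extends beyond $z_0$ within $\Omega$. Thus $L_j(\Omega)\subseteq\mathcal K_j'$, which gives (i). In (ii), passing to $\operatorname{aff}\Omega$ and the faces $\mathcal K'_j$ makes $z_0$ strictly feasible, and conic duality applies. □

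**Lemma 2.2.** (cf. [15, Chapter 4], [8, Section 3.2]) *Let $x$ be uniform on $\{\pm1\}^n$ and $\lambda\ge1$. Let $F$ and $H$ take values in a space with norm $|\cdot|$. There is an absolute constant $c$ such that:*

(i) *if $F$ is linear and $|F(z)|\le\ell\|z\|$ on $\mathbb R^n$, then $\mathbb P(|F(x)|>\mathbb E|F(x)|+c\ell\sqrt\lambda)\le e^{-\lambda}$;*

(ii) *if $H(x)=\sum_{i<j}x_ix_jH_{ij}$, then $\mathbb P(|H(x)|>c\lambda\,\mathbb E|H(x)|)\le e^{-\lambda}$.*

## 3 Optimality of the linearization among direct models

In this section, we show that a direct model cannot make use of the quadratic term in (1.1) unless it is very large or the radius is large. We construct a random correlation matrix whose quadratic term is negligible in the worst direction, and show that each constraint accepts it with high probability. Combining concentration with a union bound in this way goes back to [11]. The sharp constant comes from pairing the linear terms $b$ and $-b$, which share the same quadratic term.

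**Theorem 3.1. (Direct models)** *Assume* **(E)**. *There is $c_0$ such that every direct $(N,d)$-model with margin $\delta$ satisfies*

$$\delta\ \ge\ (1-\tau)\,n\epsilon^2\Big(1-c_0\sqrt{(d+\log N)(n\epsilon^2+1/n)}\Big).$$

*Proof.* Put $r=\epsilon\sqrt n$, $\vartheta=r^2+1/n$ and $K=d+\log N$. By taking $c_0$ large, we may assume that $\vartheta K$ is smaller than any given constant. We may also assume $\delta\le r^2$. Call $X\in\mathcal E_n$ *good* if $V(X)\ge\tau+\delta$. Set

$$\kappa=1-\tau-4r,\qquad\rho=\kappa r,\qquad a_0=\tau+\delta+\kappa r^2,$$

and define $\alpha_0=\tau+O(\vartheta)$ by $\alpha_0+(1-\alpha_0)/n=a_0$.

*Step 1: three families of good matrices.* Let $p\perp e$, and let $Z$ have constant diagonal. Denote by $X[\alpha,p,Z]$ the matrix with unit diagonal that agrees off the diagonal with $\alpha ee^T+ep^T+pe^T+Z$. It is affine in $(\alpha,p,Z)$. It is obtained from the latter matrix by adding diagonal entries $s_i=\sigma-2p_i$, where $\sigma=1-\alpha-Z_{11}$. For $u=e/n+\epsilon v$ with $v\perp e$,

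$$u^TX[\alpha,p,Z]u=\alpha+\frac\sigma n+2\epsilon\Big(1-\frac2n\Big)p^Tv+u^TZu+\epsilon^2\sum_is_iv_i^2. \tag{3.1}$$

The matrix $X_0=X[\alpha_0,0,0]$ is positive definite, and $V(X_0)=a_0>\tau+\delta$. So it is interior to the good set within the space of unit-diagonal matrices. The following matrices are good as well.

(a) $X_\pm(z)=X[\alpha_1,\pm\rho z,\kappa zz^T]$, where $z\in\{\pm1\}^n$, $e^Tz=0$ and $\alpha_1=\alpha_0+\kappa/(n-1)$.

Here $\alpha_1+\sigma/n=a_0$, so $(1-1/n)\sigma=1-\kappa-a_0\ge2r$ and $s_i\ge0$. Since also $\alpha_1\kappa\ge\rho^2$, the matrix is positive semidefinite. With $\theta=z^Tv/\sqrt n$, the value (3.1) is at least $a_0+\kappa r^2(\theta^2-2|\theta|)\ge\tau+\delta$. For uniform $z$ we have $\mathbb Ez_iz_j=-1/(n-1)$ when $i\neq j$, and hence

$$\mathbb E\,[X_+(z)+X_-(z)]/2=X_0. \tag{3.2}$$

(b) $X[\alpha_0,\rho z,0]$, where $z\perp e$ and $\|z\|\le c_1/\sqrt\vartheta$, for a small constant $c_1\le1/2$.

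Here $p=\rho z$ has norm at most $c_1$. Positive semidefiniteness follows from $\alpha_0ee^T+ep^T+pe^T\succeq-pp^T/\alpha_0$ and $s_i\ge1-\alpha_0-2c_1$. Moreover, $\|z\|\le\sqrt n/2$, so (3.1) is at least $a_0-2\epsilon\|p\|\ge\tau+\delta$.

(c) $X[\alpha_0,0,\mu xx^T]$, where $x\in\{\pm1\}^n$ and $\mu=\kappa\min\{1,nr^2\}$.

Here $\sigma\ge0$, and (3.1) is at least $a_0-\mu/n\ge\tau+\delta$.

*Step 2: a test matrix.* Let $\Pi=I-ee^T/n$, $t=2r^2/\tau$ and $\lambda=\log(4N9^d)=O(K)$. Let $\eta=c_2\sqrt{\vartheta\lambda}<1$, where $c_2$ is chosen in Step 3. For uniform $x\in\{\pm1\}^n$, define

$$Y=X[\alpha_0,\rho'\Pi x,\,txx^T],\qquad\rho'=(1-\eta)\rho .$$

Its diagonal corrections $s_i$ lie in $[0,1]$. The remaining part is

$$(\alpha_0-2\rho'e^Tx/n)\,ee^T+\rho'(ex^T+xe^T)+txx^T,$$

which is positive semidefinite because $t(\alpha_0-2\rho)\ge\rho^2$. Thus $Y\in\mathcal E_n$.

With probability at least $3/4$ we have $|e^Tx|\le2\sqrt n$. Then $\|\Pi x\|^2\ge n-4$, and (3.1) with $v=-\Pi x/\|\Pi x\|$ gives

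$$\begin{aligned}V(Y)&\le a_0-2(1-\eta)\kappa r^2\big(1-O(1/n)\big)+t(r+2/\sqrt n)^2+\epsilon^2\\&\le\tau+\delta-(1-2\eta)\kappa r^2+O(\vartheta r^2).\end{aligned} \tag{3.3}$$

*Step 3: each constraint accepts $Y$ with high probability.* Consider a constraint $L(X)\in\mathcal K$ of the model. It holds at all good matrices. By Lemma 2.1(i) and an automorphism, either it is vacuous on $\mathcal E_n$ or we may assume that $L(X_0)$ is the unit element.

Suppose first that $\mathcal K$ is a second-order cone, and write $L=(L_0,\bar L)$. We use the norm $|y|=|y_0|+\|\bar y\|$, so that $|y|\le1$ exactly when both $(1,0)\pm y$ lie in $\mathcal K$. Define

$$F(x)=L(X[\alpha_0,\rho\Pi x,0])-L(X_0),\qquad H(x)=L(X[\alpha_0,0,\mu xx^T])-L(X_0).$$

These maps have the forms required in Lemma 2.2, and

$$L(Y)-L(X_0)=(1-\eta)F(x)+(t/\mu)H(x),\qquad t/\mu=O(\vartheta).$$

Family (b) gives $|F(z)|\le O(\sqrt\vartheta)\|z\|$ on $\mathbb R^n$. In particular, the scalar linear function $F_0$ satisfies $\mathbb E|F_0(x)|=O(\sqrt\vartheta)$. Family (c) gives $\|\bar H\|\le1+H_0$. Since $\mathbb EH_0=0$, it follows that $\mathbb E|H(x)|\le3$. Family (a) gives

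$$2\|\bar F(z)\|=\|\bar L(X_+(z))-\bar L(X_-(z))\|\le L_0(X_+(z))+L_0(X_-(z)).$$

By (3.2), we obtain $\mathbb E\|\bar F(z)\|\le1$ for a uniform sign vector $z$ with $e^Tz=0$.

Such a $z$ can be generated from $x$ by flipping $|e^Tx|/2$ randomly chosen entries of the majority sign. Then $\mathbb E[z\mid x]=\Pi x/(1+|e^Tx|/n)$. Jensen's inequality and the bound $\|\bar F(x)\|=O(\sqrt{\vartheta n})$ yield

$$\mathbb E\|\bar F(x)\|\le1+\mathbb E\big[\|\bar F(x)\|\,|e^Tx|/n\big]\le1+O(\sqrt\vartheta).$$

By Lemma 2.2, except with probability $2e^{-\lambda}$,

$$|L(Y)-L(X_0)|\le1-\eta+O(\sqrt{\vartheta\lambda})+O(\vartheta\lambda).$$

This is at most $1$ if $c_2$ is large enough, and then $L(Y)\in\mathcal K$.

Suppose next that the constraint is an LMI. For a unit vector $\zeta$, apply the same estimates to the scalar constraint $\zeta^TL(X)\zeta\ge0$, for which $\bar F=0$. Except with probability $2e^{-\lambda}$,

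$$|\zeta^T(L(Y)-I)\zeta|=O(\sqrt{\vartheta\lambda})\le1/2.$$

If this holds on a $1/4$-net of the unit sphere, then $L(Y)-I$ has operator norm at most $1$, and so $L(Y)\succeq0$. There is such a net with at most $9^d$ points.

*Step 4: conclusion.* The probability that $Y$ violates some constraint is at most $2N9^de^{-\lambda}=1/2$. Hence some $Y$ satisfies (3.3) and belongs to the model. For this matrix $V(Y)\ge\tau$, so $\delta\ge(1-2\eta)\kappa r^2-O(\vartheta r^2)$. The theorem follows from the definitions of $\eta$ and $\kappa$. □

Exponentially many constraints do suffice to improve the margin.

**Proposition 3.1.** *For arbitrary data and $\beta\in(0,1)$, there is a direct model with at most $(3/\beta)^k$ second-order cone constraints and margin $\beta^2\Delta$.*

*Proof.* Let $\{z_j\}$ be a $\beta$-net of the unit sphere of $\mathbb R^k$ with at most $(3/\beta)^k$ points. Write $v$ and $v_j$ for the first $k-1$ coordinates of $z$ and $z_j$, and let $f(v)=a+2b^Tv+v^TMv$. For each $j$, require

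$$f(v)-(v-v_j)^TM(v-v_j)+2\Delta(1-z^Tz_j)\ge\tau+\beta^2\Delta\qquad\forall\,\|z\|=1.$$

The left side is affine in $z$ and in $X$ separately, so this is a second-order cone constraint. The left side also lies between $f(v)$ and $f(v)+\Delta\|z-z_j\|^2$, which gives both inclusions in Definition 2.1. □

**Corollary 3.1. (Cost of improvement within (RSDP))** *Assume* **(E)** *and $\epsilon\le1/n$, and fix $\theta\in(0,1)$. The least number of second-order cone constraints in a direct model with margin $\theta(1-\tau)n\epsilon^2$ is $e^{\Theta(n)}$ as $n\to\infty$, with constants depending on $\theta$ and $\tau$.*

*Proof.* Use Theorem 3.1 with $n\epsilon^2+1/n\le2/n$, and Proposition 3.1 with $\beta^2=\theta(1-\tau)$. □

## 4 A better model with auxiliary variables

We now show that $k$ auxiliary variables remove the obstruction. We isolate the quadratic term in a matrix of trace at most $2\Delta$ and test that matrix on small subspaces, as in the approximations studied in [17]. The subspaces come from the four-wise independent sketches of [2]. Polyhedral approximations of $\mathcal S_+^J$ of size $e^{O(J)}$ are known from [3]; we use an explicit one.

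**Theorem 4.1. (Lifted models)** *For arbitrary data and each integer $1\le J\le k$, margin $5\Delta/J$ is attained by a $(9k^4,J)$-model and by a $(9k^416^J,1)$-model. Each has $k$ auxiliary variables and only one second-order cone constraint.*

*Proof.* Introduce $\alpha\in\mathbb R$ and $p\in\mathbb R^{k-1}$, set $W=\begin{pmatrix}\alpha&p^T\\p&M\end{pmatrix}$, and impose

$$a-\alpha-2\|b-p\|\ge\tau+5\Delta/J,\qquad0\le\alpha\le\Delta. \tag{4.1}$$

By [1], there is a family of at most $8k^4$ matrices $S\in\{\pm J^{-1/2}\}^{J\times k}$ whose entries are unbiased and four-wise independent when $S$ is chosen uniformly. For each $S$, put $Y=SWS^T$. The first model imposes $Y\succeq0$. The second imposes $z^TYz\ge0$ for all $z\in\mathbb Z^J$ with $\|z\|_1\le2J$. There are at most $2^J\binom{3J}{J}\le16^J$ such vectors.

Suppose that $V(X)\ge\tau+5\Delta/J$, and let $v_*$ attain the minimum in (1.1). Take $p=-Mv_*$ and $\alpha=v_*^TMv_*\le\Delta$, so that $W\succeq0$. The optimality of $v_*$ gives $(b-p)^Tv_*=-\|b-p\|$. Therefore $a-\alpha-2\|b-p\|=V(X)$, and both models accept $X$.

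Conversely, suppose that $X$ is accepted. The first model implies the second, so we consider the second. For a unit vector $x\in\mathbb R^J$, round the coordinates of $\sqrt Jx$ to adjacent integers, independently and without bias. The result $z$ satisfies $\|z\|_1\le2J$. Since $Y_{ii}\ge0$, we get $0\le\mathbb Ez^TYz\le Jx^TYx+\operatorname{tr}Y/4$. Thus

$$\mathbb E_S\,S^T\Big(Y+\frac{\operatorname{tr}Y}{4J}I\Big)S\succeq0.$$

Four-wise independence gives

$$\mathbb E\,S^TYS=W+\tfrac1J\big((\operatorname{tr}W)I+W-2\,\mathrm{Diag}(W)\big),$$

$$\mathbb E\,(\operatorname{tr}Y)S^TS=(\operatorname{tr}W)I+\tfrac2J\big(W-\mathrm{Diag}(W)\big).$$

Since $\mathrm{Diag}(W)\succeq0$ and $\operatorname{tr}W\le2\Delta$, we obtain $W\succeq-\frac{5\Delta}{2J}I$. Hence $\alpha+2p^Tv+v^TMv\ge-5\Delta/J$ whenever $\|v\|\le1$. Adding this to (4.1) gives $V(X)\ge\tau$. □

## 5 A matching lower bound for all models

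In this section, the number of auxiliary variables is unrestricted. A function $s$ on $\{\pm1\}^m\times\{\pm1\}^m$ has an *$(N,d)$-factorization* if $s(x,y)=\sum_{j=1}^N\langle F_j(x),G_j(y)\rangle$, where $F_j$ and $G_j$ take values in a $d$-admissible cone $\mathcal K_j$. Let $\gamma_r$ be the law of a jointly Gaussian pair $(g,g')$ of standard vectors in $\mathbb R^m$ with $\mathbb Egg'^T=rI$.

The next lemma, proved in the appendix, is a multiplicative, cone-valued counterpart of an inequality of Chakrabarti and Regev [7]. Its use with three correlations and an off-center mean also follows their idea.

**Lemma 5.1.** *Let $s$ have an $(N,d)$-factorization with $d\ge2$, and put $\varphi(r)=\mathbb E_{\gamma_r}s(\operatorname{sign}g,\operatorname{sign}g')$. Suppose that $s\le H\varphi(0)$ with $H\ge1$, and that $\rho^2(d+\log(2NH))\le10^{-10}$. Then*

$$\sqrt{\varphi(\rho)\varphi(-\rho)}\ge\varphi(0)/3200.$$

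**Proposition 5.1.** *Suppose that $s$ has an $(N,d)$-factorization on $\{\pm1\}^h\times\{\pm1\}^h$ and that, for some $\eta\ge1/h$,*

$$\tfrac12(x^Ty/h)^2-\eta\le s(x,y)\le(x^Ty/h)^2+\eta .$$

*Then $\eta\ge c/(d+\log N)$ for an absolute constant $c>0$.*

*Proof.* Let $\Lambda=10^5$. We may assume that $d\ge2$ and $\sqrt\eta\le1/(8\Lambda)$. Put $j=\lceil\Lambda\sqrt\eta\,h\rceil$ and $\beta=j/h$, so that $\Lambda\sqrt\eta\le\beta\le2\Lambda\sqrt\eta\le1/4$.

Fix $x_i=1$ and $y_i=-1$ for $i\le j$, and define $\varphi$ using the other $m=h-j$ coordinates. Let $\rho=\sin(\pi j/(2m))\le3\beta$. Under $\gamma_r$, the signs have correlation $\frac2\pi\arcsin r$. So $x^Ty/h$ has mean $0$, $-\beta$, $-2\beta$ for $r=\rho,0,-\rho$, respectively, and variance at most $\eta$. Therefore

$$\varphi(\rho)\le2\beta^2/\Lambda^2,\qquad\varphi(0)\ge\beta^2/4,\qquad\varphi(-\rho)\le5\beta^2 .$$

These bounds violate the conclusion of Lemma 5.1. Since $s\le2$, we may take $H=8/\beta^2\le1/(2\eta)$ there. Hence

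$$36\Lambda^2\eta\,\big(d+\log N+\log(1/\eta)\big)>10^{-10}.$$

The claim follows because $\eta\log(1/\eta)\to0$ as $\eta\to0$. □

To apply this proposition, we must show that the free constraint $X\succeq0$ contributes little to any certificate of safety.

**Theorem 5.1. (Arbitrary models)** *Assume* **(E)**. *There is $c_3>0$ such that, for every $\epsilon>0$, every $(N,d)$-model with margin $\delta$ and $d+\log N\le c_3n$ satisfies*

$$\delta\ge c_3\min\Big\{1,\frac{n\epsilon^2}{d+\log N}\Big\}.$$

*Proof.* Put $K=d+\log N$, $h=n/2$, $\epsilon_0^2=\min\{\epsilon^2,K/n\}$, $R=n\epsilon_0^2$ and $\delta'=\delta+4R/n$. It suffices to prove $\delta'=\Omega(R/K)$, since the term $4R/n$ can be absorbed when $K/n$ is small. As $R\le K$, we may assume $\delta'\le\tau(1-\tau)/16$.

Let $\alpha=\tau+\delta$ and $\kappa=1-\alpha\ge(1-\tau)/2$. All portfolios under consideration have weights summing to one. The model therefore contains $\alpha ee^T+\kappa Y$ for every $Y\in\mathcal E_n$. For $x,y\in\{\pm1\}^h$, write $\hat x=(x,-x)$ and $\hat y=(y,-y)$, and set

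$$X_x=\alpha ee^T+\kappa\hat x\hat x^T,\qquad u_y=e/n+\epsilon_0\hat y/\sqrt n,\qquad t=u_y^T\hat x=\sqrt R\,x^Ty/h .$$

Apply Lemma 2.1(ii) to the feasible pairs $(X,\xi)$, counting $X\succeq0$ as one of the constraints. On these pairs,

$$u_y^TXu_y-\tau=\langle Z_y,X\rangle+\beta_y+\sum_j\langle B_j(y),L_j(X,\xi)\rangle, \tag{5.1}$$

with $Z_y\succeq0$, $\beta_y\ge0$ and $B_j(y)\in\mathcal K_j$. Choosing a feasible $\xi$ for each $X_x$, we see that

$$s(x,y):=\delta+\kappa t^2-\langle Z_y,X_x\rangle$$

has an $(N+1,d)$-factorization.

We next bound $\langle Z_y,X_x\rangle$. Let $p=\hat x-te$, and let $q_i$ agree with $\hat x+te$ on the coordinates $i$ and $i+h$ and vanish elsewhere. Then

$$Y=\frac{pp^T+\sum_{i=1}^hq_iq_i^T}{2+2t^2}\in\mathcal E_n .$$

We have $u_y^Tp=0$ and $|u_y^Tq_i|=|2t/n+2\epsilon_0x_iy_i/\sqrt n|\le4\epsilon_0/\sqrt n$. Thus $u_y^TYu_y\le4\epsilon_0^2$. Evaluating (5.1) at $\alpha ee^T+\kappa Y$ gives

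$$\alpha\,e^TZ_ye+\frac{\kappa\,p^TZ_yp}{2+2t^2}\le\delta'.$$

Since $\hat x=p+te$ and $Z_y\succeq0$, it follows that

$$0\le\langle Z_y,X_x\rangle\le(\alpha+2\kappa t^2)\,e^TZ_ye+2\kappa\,p^TZ_yp\le(4+4t^2/\tau)\,\delta'.$$

As $4\delta'/\tau\le\kappa/2$, we obtain $\kappa t^2/2-4\delta'\le s\le\kappa t^2+4\delta'$. Proposition 5.1 applies to $s/(\kappa R)$ with $\eta=4\delta'/(\kappa R)\ge1/h$, and yields $\delta'=\Omega(R/K)$. □

**Corollary 5.1. (Optimal order of the margin)** *Assume* **(E)**. *There is $c_4>0$ such that, if $N\ge n^5$ and $d+\log N\le c_4n$, the infimum of the margins of $(N,d)$-models is*

$$\Theta\Big(\min\Big\{1,\frac{n\epsilon^2}{d+\log N}\Big\}\Big).$$

*Proof.* The lower bound is Theorem 5.1. The empty model has margin $1$, because $V\le1$. For the remaining bound, take $c_4$ small enough that the hypotheses force $n\ge9$. Apply Theorem 4.1 with $J=\max\{d,\lfloor\log_{16}(N/(9n^4))\rfloor\}$, which is $\Omega(d+\log N)$. □

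## 6 Conclusion and future research

For the data **(E)** and $n\epsilon^2\log n\to0$, the linearization of [16] is asymptotically optimal among polynomial-size formulations in their class. Auxiliary variables allow an improvement. At polynomial size, second-order cone models can then gain a factor of order $\log n$, and no more.

Our constants are too large to give useful bounds at the problem sizes tested in [16]. The results also do not restrict methods that generate constraints adaptively for a given objective. Two questions remain open. The first is to find the sharp constant for direct models when $n\epsilon^2(d+\log N)$ is not small. The second is whether $o(n)$ auxiliary variables can halve the margin at polynomial size.

## A Proof of Lemma 5.1

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. The density of $\gamma_r$ with respect to $\gamma\otimes\gamma$ is

$$\Phi_r(x,y)=(1-r^2)^{-m/2}\exp\frac{2r\,x^Ty-r^2(\|x\|^2+\|y\|^2)}{2(1-r^2)} .$$

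We may assume $\rho\ge0$. We use the following standard facts, where $I(\cdot\,;\cdot)$ denotes mutual information.

- A law with density at most $e^L$ with respect to $\gamma$ can be coupled to $\gamma$ with mean square distance at most $2L$ [18].
- If $(g,g')\sim\gamma_r$ and $\omega$ is independent of $g'$ given $g$, then $I(\omega;g')\le r^2I(\omega;g)$. This is entropy decay for the Ornstein–Uhlenbeck semigroup [4, Chapter 5]. Inequalities of this type were used for gap-Hamming bounds in [13].
- For an independent standard Gaussian vector $\zeta$, we have $I(U;U+\zeta)\le\mathbb E\|U\|^2/2$.
- By Pinsker's inequality, a joint law is within total variation distance $\sqrt{I/2}$ of the product of its marginals.

**Lemma A.1.** *Let $(x,p)$ and $(y,q)$ be independent pairs of random vectors, and let $L\ge1$. Suppose that $x$ and $y$ have densities at most $e^L$ with respect to $\gamma$, and that*

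$$\mathbb E\|p\|^2\le1,\qquad\mathbb E\|q\|^2\le L,\qquad\mathbb P(|p^Tq|\ge1)\ge1/8 .$$

*Put $\psi(r)=\mathbb E[\Phi_r(x,y)\mathbf 1\{|p^Tq|\ge1/2\}]$. If $\rho^2L\le10^{-7}$, then $\sqrt{\psi(\rho)\psi(-\rho)}\ge1/50$.*

*Proof.* Write $x=g+u$ and $y=g'+v$, with $g,g'\sim\gamma$ and $\mathbb E\|u\|^2,\mathbb E\|v\|^2\le2L$. Under $\mathbb P_r$, draw $(g,g')\sim\gamma_r$, and then independently draw $(u,p)$ given $g$ and $(v,q)$ given $g'$ from their conditional laws. Then $d\mathbb P_r/d\mathbb P_0=\Phi_r(g,g')$, so

$$\psi(r)=\mathbb E_r\Big[\frac{\Phi_r(x,y)}{\Phi_r(g,g')}\mathbf 1\{|p^Tq|\ge1/2\}\Big].$$

Let $\tilde u=u+\zeta_1$ and $\tilde p=p+\zeta_2/\sqrt{1600L}$, with independent standard Gaussian vectors $\zeta_1,\zeta_2$. Expanding the likelihood ratio gives

$$(1-r^2)\log\frac{\Phi_r(x,y)}{\Phi_r(g,g')}=r\,\tilde u^Tv+R_r,$$

$$R_r=r\,u^T(g'-rg)+r\,v^T(g-rg')-r\,\zeta_1^Tv-\tfrac{r^2}2(\|u\|^2+\|v\|^2).$$

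For $r\in\{0,\pm\rho\}$ we have three estimates.

1. Under $\mathbb P_r$, $g'-rg$ is independent of $u$, and $g-rg'$ is independent of $v$. Hence $\mathbb E_r|R_r|\le3\rho\sqrt{2L}+2\rho^2L$, and $\mathbb P_r(|R_r|>0.2)\le0.01$.
2. By Chebyshev's inequality, $\mathbb P_r(|\tilde p^Tq-p^Tq|>1/4)\le0.01$.
3. By data processing, $I((\tilde u,\tilde p);(v,q))\le\rho^2I((\tilde u,\tilde p);(u,p))\le801\rho^2L$. So the laws of $(\tilde u,\tilde p,v,q)$ under $\mathbb P_r$ and $\mathbb P_0$ differ by at most $0.01$ in total variation.

The event $|\tilde p^Tq|\ge3/4$ has $\mathbb P_0$-probability at least $0.115$. Let $\theta$ be a $\mathbb P_0$-median of $\tilde u^Tv$ conditional on this event. By the three estimates, with $\mathbb P_{\pm\rho}$-probability at least $0.0575-0.03$,

$$\pm(\tilde u^Tv-\theta)\ge0,\qquad|p^Tq|\ge1/2,\qquad|R_{\pm\rho}|\le0.2 .$$

Thus $\psi(\pm\rho)\ge0.0275\exp\big((\pm\rho\theta-0.2)/(1-\rho^2)\big)$. Multiplying the two bounds eliminates $\theta$ and proves the lemma. □

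*Proof of Lemma 5.1.* The terms of the factorization with mean at least $\varphi(0)/(2N)$ carry at least half of $\varphi(0)$. By the Cauchy–Schwarz inequality, it suffices to prove the bound with constant $1/1600$ for each such term. So consider one term $\langle F,G\rangle$, scaled to have mean $1$. It is bounded by $B:=2NH$. From now on $\varphi$ refers to this term, and we view $F$ and $G$ as functions on $\mathbb R^m$ through the sign map.

*Rescaling.* This step is in the spirit of [6]. Pass to the smallest face containing $\mathbb EF$, and project $G$ onto its span. Then $\mathbb EF$ is an interior point. Let $\nu\le d$ be the rank of the cone. For a second-order cone, $\nu=2$, and we use $\langle F,G\rangle=2F^TG$, $\operatorname{tr}F=2F_0$ and $\det F=F_0^2-\|\bar F\|^2$. In both kinds of cone, the norm of an element is at most its trace.

Let $A=\mathbb EF+A_0/B$ maximize the determinant over $A_0\in\operatorname{conv}\{F(x)\}$. Optimality gives $\langle A^{-1},F(x)\rangle\le\langle A^{-1},A_0\rangle\le B\nu$. There is a self-adjoint automorphism $P$ such that $P$ and $P^{-1}$ send the unit element to $A$ and $A^{-1}$, respectively [9]. Replacing $(F,G)$ by $(P^{-1}F,PG)$, we obtain

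$$\operatorname{tr}F\le\nu B,\qquad\mathbb E\operatorname{tr}F\le\nu,\qquad\operatorname{tr}G\le2B,\qquad1\le\mathbb E\operatorname{tr}G\le2 .$$

Put $\mu=1/(\mathbb E\operatorname{tr}F\cdot\mathbb E\operatorname{tr}G)\in[1/(2\nu),1]$. Let $x$ and $y$ be independent, with $\gamma$-densities proportional to $\operatorname{tr}F$ and $\operatorname{tr}G$. These densities are at most $2\nu B$ and $2B$. Set $L=520(\nu+\log B)$, so that $\rho^2L\le10^{-7}$.

*Second-order cones.* In orthonormal coordinates, let $p=F(x)/\operatorname{tr}F(x)$ and $q=G(y)/\operatorname{tr}G(y)$. Then $p^Tq\in[0,1]$ has mean $\mu\ge1/4$, so $\mathbb P(p^Tq\ge1/8)\ge1/8$. Lemma A.1 applies to $p$ and $8q$. Since $\varphi(r)=\mu^{-1}\mathbb E[\Phi_r\,p^Tq]\ge\psi(r)/16$, the claim follows.

*Semidefinite cones.* Choose unit eigenvectors $p$ of $F(x)$ and $q$ of $G(y)$ independently, with probabilities proportional to the eigenvalues. Then

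$$\mathbb E(p^Tq)^2=\mu,\qquad\varphi(r)=\mu^{-1}\mathbb E[\Phi_r\,(p^Tq)^2].$$

Let $T=128\nu$, so that $1/T\le\mu/64$. Put $\omega=p+\zeta/\sqrt T$, with $\zeta$ an independent standard Gaussian vector. The weight $W(\omega)=\mathbb E_q(\omega^Tq)^2$ has mean $\mu+1/T$.

When $W(\omega)>0$, let $\mathbb Q_\omega$ be the product of two laws: the conditional law of $(x,p)$ given $\omega$, and the law of $(y,q)$ reweighted by $(\omega^Tq)^2/W(\omega)$. With $q'=2q/(\omega^Tq)$,

$$\varphi(r)\ge\frac1{16\mu}\,\mathbb E_\omega\Big[W(\omega)\,\mathbb E_{\mathbb Q_\omega}\big[\Phi_r\mathbf 1\{|p^Tq'|\ge1/2\}\big]\Big]. \tag{A.1}$$

Call $\omega$ *regular* if

$$W(\omega)\ge\mu/8,\qquad\|\omega\|\le2,\qquad\mathbb E_{\mathbb Q_\omega}(p^Tq'-2)^2\le1/2 .$$

The failure of each condition contributes at most $\mu/8$ to $\mathbb EW$. For the first, this is immediate. For the second, Chebyshev's inequality gives $\mathbb P(\|\zeta\|^2>T)\le1/(2T)$, and $W\le2+2\mathbb E_q(\zeta^Tq)^2/T$, so the contribution is at most $3/T$. For the third, use Markov's inequality and

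$$\mathbb E\big[W\,\mathbb E_{\mathbb Q_\omega}(p^Tq'-2)^2\big]\le4\,\mathbb E\big((p-\omega)^Tq\big)^2=4/T .$$

Consequently, $\mathbb E[W\mathbf 1\{\omega\text{ regular}\}]\ge\mu/2$.

For regular $\omega$, conditioning multiplies the law of $(x,p)$ by $e^{T\omega^Tp}/\mathbb E_pe^{T\omega^Tp}\le e^{4T}$. The reweighting multiplies the law of $(y,q)$ by at most $4/W\le64\nu$. Both Gaussian densities therefore remain at most $e^L$. Moreover, $\mathbb E_{\mathbb Q_\omega}\|q'\|^2\le4/W\le L$ and $\mathbb Q_\omega(|p^Tq'|\ge1)\ge1/2$. Thus Lemma A.1 applies under $\mathbb Q_\omega$. By (A.1) and the Cauchy–Schwarz inequality,

$$\sqrt{\varphi(\rho)\varphi(-\rho)}\ge\frac1{16\mu}\cdot\frac\mu2\cdot\frac1{50}=\frac1{1600}.\qquad□$$
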